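# The number of long steps needed by a minimum norm algorithm with power-law parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Liou and Yao find the minimum norm common solution of a monotone inclusion and a nonexpansive fixed point problem by an algorithm whose resolvent steps are bounded away from zero. We ask how few steps need to be that long when the relaxation is constant, the regularization weights are $(n+1)^{-\theta}$ with $0<\theta\le1$, and the other steps are $bn^{-\ell}$ with $\ell\ge\theta/2$. For convergence on all problems in an infinite-dimensional Hilbert space, the optimal number of long steps among the first $n$ has growth exponent $\max\{1-\theta,(2-\theta)/4\}$. For $\theta=1$, no placement of $O(n^{1/4})$ long steps suffices, while $n^{1/4}$ times any fixed iterated logarithm suffices if they are suitably placed. We also construct two asymptotically equivalent step sequences of which the smaller always gives convergence and the larger does not.

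*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25, 65J15.

*Key words and phrases.* Maximal monotone operator, nonexpansive mapping, minimum norm, vanishing step size, lower bound.

## 1. Introduction

When a problem has many solutions, a natural one to compute is the solution closest to the origin. Let $C$ be a closed convex subset of a real Hilbert space $H$. Let $A:C\to H$ be $\alpha$-inverse strongly monotone, let $B$ be maximal monotone with domain in $C$, and let $S:C\to C$ be nonexpansive. We call these data a *problem* if
$$\Omega:=F(S)\cap(A+B)^{-1}0\neq\emptyset ,$$
and we seek $p=P_\Omega(0)$. To avoid projecting onto $C$, Yao, Liou and Yao [14] modified a method of Takahashi, Takahashi and Toyoda [12] as follows:
$$x_{n+1}=\beta_nx_n+(1-\beta_n)SJ^B_{\lambda_n}\big((1-\alpha_n)x_n-\lambda_nAx_n\big).\tag{1.1}$$
Here $J^B_\lambda=(I+\lambda B)^{-1}$ and $\alpha_n,\beta_n\in(0,1)$.

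**Theorem 1.1** ([14, Theorem 3.2]). *Suppose that $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\liminf\beta_n\le\limsup\beta_n<1$. Suppose also that $\lambda_{n+1}-\lambda_n\to0$ and that $\lambda_n/(1-\alpha_n)$ stays in a compact subinterval of $(0,2\alpha)$. Then $x_n\to p$.*

We study how far the lower bound on the steps can be relaxed. Throughout, we fix $b\in(0,2\alpha)$ and take
$$\beta_n=\beta\in(0,1),\qquad \alpha_n=(n+1)^{-\theta},\quad 0<\theta\le1,\qquad n\ge1.\tag{1.2}$$
A sequence $\{\lambda_n\}\subset(0,b]$ is *admissible in $H$* if $x_n\to p$ for every problem in $H$ and every $x_1\in C$.

**Remark 1.2.** Vanishing resolvent steps go back to the condition $\sum\lambda_n^2=\infty$ of Brézis and Lions [6]. Regularized forward–backward methods without $S$ are studied in [4, 7], and [8] shows that an irregular Tikhonov parameter can destroy convergence of a monotone flow. The closest work we know is [15]. For a viscosity scheme combining an equilibrium resolvent with a strongly quasi-nonexpansive mapping, it proves strong convergence under a smallness condition on $\alpha_n/\lambda_n^2$ that allows sparse exceptions. Our situation is the opposite one: this ratio tends to zero only along a sparse set.

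**Remark 1.3.** The sequence $\tau_n=bn^{-\ell}$ is admissible for $0\le\ell<\theta/2$. For $\ell\ge\theta/2$ it fails already in the plane (see Proposition 3.3 and Remark 3.6). For such $\ell$ we ask how many terms must be changed, for instance into *long steps* $\lambda_n=b$, to make it admissible.

Put $\mathcal N(n)=\#\{i\le n:\lambda_i\ne\tau_i\}$, and let $\log_k$ be the $k$-fold iterated logarithm. For $\ell\ge\theta/2$ and infinite-dimensional $H$ we prove the following.

| Range | Necessary for admissibility | Achieved by suitably placed long steps |
|---|---|---|
| $2/3<\theta\le1$ | $\mathcal N(n)/n^{(2-\theta)/4}\to\infty$ | $O(n^{(2-\theta)/4}\log_kn)$, for any fixed $k$ |
| $0<\theta\le2/3$ | $\mathcal N(n)/n^{1-\theta}\to\infty$ | $O(n^{1-\theta}\log^8n)$ |

The lower bound in the first row has no finite-dimensional counterpart: for $\theta=1$, $O(\log^2n)$ long steps suffice in every Euclidean space. It is caused by the slow *variation* of the short steps. Indeed, multiplying them by suitable factors $1-o(1)$ restores the exponent $1-\theta$. Hence, for $\theta>2/3$, admissibility in infinite dimensions cannot be characterized by any condition that is preserved under enlarging the steps, or under asymptotic equivalence.

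**Remark 1.4.** For the lower bound we prescribe curves and then extend operators defined on them, a device used by Genel and Lindenstrauss [9]. The new ingredient is the divided difference (3.3), which makes the two operators compatible. The upper bound uses the near-monotonicity of correlations familiar from nonlinear ergodic theory [2, 5], a choice of indices in the spirit of Maingé [11], and the standard random construction of small sets with small Fourier coefficients (compare [1]).

## 2. Preliminaries

We write $\gamma=1-\beta$. The letters $K$ and $c$ denote positive constants that may change from line to line. We use the following standard facts; see [3].

- Every monotone subset of $H\times H$ has a maximal monotone extension.
- Every nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$ (Kirszbraun–Valentine).
- If $U:C\to C$ is nonexpansive, $y_n\rightharpoonup y$ and $y_n-Uy_n\to0$, then $Uy=y$ (demiclosedness).
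- For $0<\lambda\le2\alpha$, the mappings $I-\lambda A$ and $U_\lambda=J^B_\lambda(I-\lambda A)$ are nonexpansive, and $F(U_\lambda)=(A+B)^{-1}0$.
- $\langle p,p-z\rangle\le0$ for all $z\in\Omega$.

We also use Xu's lemma [13]: if $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_n\delta_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\limsup\delta_n\le0$, then $a_n\to0$.

If $y=U_\lambda x$, then $y=J^B_\mu\big(y+\frac\mu\lambda(x-y)-\mu Ax\big)$. Therefore
$$\|U_\lambda x-U_\mu x\|\le|1-\mu/\lambda|\,\|x-U_\lambda x\|.\tag{2.1}$$

For a sequence generated by (1.1) with $\{\lambda_n\}\subset(0,b]$, set
$$z_n=J^B_{\lambda_n}\big((1-\alpha_n)x_n-\lambda_nAx_n\big),\qquad r_n=x_n-z_n,\qquad v_n=\frac{r_n-\alpha_nx_n}{\lambda_n},$$
$$V_n=\|x_n-p\|^2,\qquad D_n=\|r_n\|^2+\|x_n-Sz_n\|^2 .$$
Note that $v_n\in Ax_n+Bz_n$.

**Lemma 2.1.** *The sequences $\{x_n\}$ and $\{z_n\}$ are bounded. For all large $n$ and all $z\in\Omega$,*
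$$\|x_{n+1}-z\|\le(1-\gamma\alpha_n)\|x_n-z\|+\gamma\alpha_n\|z\|,\tag{2.2}$$
$$V_{n+1}+cD_n\le(1-2\gamma\alpha_n)V_n+2\gamma\alpha_n\langle p,p-x_n\rangle+K\alpha_n^2.\tag{2.3}$$
*Moreover:*

(a) *If $\limsup\langle p,p-x_n\rangle\le0$, then $x_n\to p$.*

(b) *If $D_n\to0$ and $v_n\to0$ along a subsequence, then every weak cluster point of $x_n$ along it belongs to $\Omega$.*

*Proof.* For large $n$, the mapping $I-\frac{\lambda_n}{1-\alpha_n}A$ is nonexpansive. Since $z=U_{\lambda_n}z$, we get $\|z_n-z\|\le(1-\alpha_n)\|x_n-z\|+\alpha_n\|z\|$. This gives (2.2) and boundedness.

By the monotonicity of $B$,
$$\langle v_n,z_n-p\rangle\ge\langle Ax_n-Ap,z_n-p\rangle\ge\alpha\|Ax_n-Ap\|^2-\|Ax_n-Ap\|\|r_n\|\ge-\frac{\|r_n\|^2}{4\alpha}.$$
Hence
$$\|z_n-p\|^2=V_n-\|r_n\|^2-2\langle r_n,z_n-p\rangle\le V_n-\Big(1-\frac b{2\alpha}\Big)\|r_n\|^2-2\alpha_n\langle x_n,z_n-p\rangle .$$
We also have
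$$V_{n+1}\le\beta V_n+\gamma\|z_n-p\|^2-\beta\gamma\|x_n-Sz_n\|^2$$
and $\langle x_n,z_n-p\rangle=V_n-\langle p,p-x_n\rangle-\langle x_n,r_n\rangle$. Applying Young's inequality to $\alpha_n\langle x_n,r_n\rangle$ gives (2.3). Xu's lemma then gives (a).

For (b), put $g_n=v_n+Az_n-Ax_n\in(A+B)z_n$. Then $z_n=J_b^B(z_n-bAz_n+bg_n)$, so $\|z_n-U_bz_n\|\le b\|g_n\|$. Along the subsequence, $g_n$, $z_n-Sz_n$ and $x_n-z_n$ tend to zero. Demiclosedness completes the proof. □

For a finite interval $I$ of integers, write $\alpha(I)=\sum_{n\in I}\alpha_n$.

**Lemma 2.2.** *Partition the sufficiently large integers into consecutive intervals $I$ with $\alpha(I)\to0$. If $x_n\not\to p$, there are $\eta>0$ and infinitely many of these intervals for which*
$$\sum_{n\in I}D_n\le K\alpha(I),\qquad \max_IV_n-\min_IV_n\le K\alpha(I),\qquad\frac1{|I|}\sum_{n\in I}\langle p,p-x_n\rangle\ge\eta .\tag{2.4}$$

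*Proof.* Write $I_i=[n_i,n_{i+1})$. By (2.3), $V_{n+1}\le V_n+K\alpha_n$. Thus $\limsup V_{n_i}>2\eta$ for some $\eta>0$. Infinitely many $i$ satisfy
$$V_{n_{i+1}}>\max\{2\eta,\ V_{n_i}-\gamma\eta\,\alpha(I_i)\},$$
since otherwise $\sum\alpha(I_i)=\infty$ would give $\limsup V_{n_i}\le2\eta$.

For these $i$ and $n\in I_i$, we have $V_{n_{i+1}}-K\alpha(I_i)\le V_n\le V_{n_i}+K\alpha(I_i)$. This proves the second estimate and shows that $V_n\ge2\eta-o(1)$ on $I_i$. Summing (2.3), we obtain
$$c\sum_{I_i}D_n+(3\gamma\eta-o(1))\alpha(I_i)\le2\gamma\sum_{I_i}\alpha_n\langle p,p-x_n\rangle .$$
The other two estimates follow, because $\max_{I_i}\alpha_n/\min_{I_i}\alpha_n\to1$. □

For a finitely supported probability measure $\mu$ on $\mathbb Z$, put $\hat\mu(t)=\sum_n\mu(n)\exp(2\pi int)$. For a sequence of vectors $y=\{y_n\}$, put $\mu(y)=\sum_n\mu(n)y_n$.

**Lemma 2.3.** *Let $q,Q,M$ be positive integers with $M>8Q^2\log(51qQ)$, and let $\nu$ be uniform on $\{0,\dots,q-1\}$. There are measures $\mu_1,\dots,\mu_M$ on this set, each an average of $Q$ point masses, such that*
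$$\frac1M\sum_{i=1}^M|\hat\mu_i(t)-\hat\nu(t)|^2\le\frac3Q\qquad\text{for all }t.$$

*Proof.* Choose all the points independently with law $\nu$. For fixed $t$, the summands are independent, lie in $[0,4]$, and have mean at most $1/Q$. By Hoeffding's inequality [10], their average exceeds $2/Q$ with probability at most $\exp(-M/(8Q^2))$. So for some choice the average is at most $2/Q$ at $51qQ$ equally spaced points of $\mathbb R/\mathbb Z$. The average is $16\pi q$-Lipschitz in $t$, and the result follows. □

**Lemma 2.4.** *Let $I$ be an interval of $P$ integers, and let $\|y_n\|\le K_0$ on $I$. Let $\delta\ge0$, and let $\rho_i\ge0$ have mean $\bar\rho$ on $I$. Assume that*
$$\langle y_{n'},y_{n'+d}\rangle\ge\langle y_n,y_{n+d}\rangle-\delta-|d|\sum_{i=n}^{n'-1}\rho_i\tag{2.5}$$
*whenever $n\le n'$ and all four indices lie in $I$.*

*Suppose $I$ is partitioned into intervals $J$ of length $L$, each carrying the same number of pairs $(\mu,\nu)$. In each pair, $\nu$ is uniform on a subinterval of $J$ of length $h$, and $\mu$ is a probability measure on that subinterval. Suppose that, for every $J$ and $t$, the average of $|\hat\mu(t)-\hat\nu(t)|^2$ over the pairs of $J$ is at most $\varepsilon$. Then the average of $\|\mu(y)-\nu(y)\|^2$ over all pairs is at most*
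$$K\Big(\varepsilon+\delta+\frac hL+\frac LP+hL\bar\rho\Big),$$
*where $K$ depends only on $K_0$.*

*Proof.* Using the complexification of $H$, define
$$c_J(d)=\frac1L\sum_{n,\,n+d\in J}\langle y_n,y_{n+d}\rangle,\qquad f_J(t)=\frac1L\Big\|\sum_{n\in J}\exp(2\pi int)y_n\Big\|^2 .$$
The $c_J(d)$ are the Fourier coefficients of $f_J\ge0$, and $\int_0^1f_J\le K_0^2$.

Suppose $J$ has a predecessor $J^-$ and a successor $J^+$. Put
$$e_J=\delta+K_0^2h/L+h\sum_{i\in J^-\cup J\cup J^+}\rho_i .$$
Averaging (2.5) over $J^-$ and over $J^+$ gives
$$c_{J^-}(d)-e_J\le\langle y_n,y_{n+d}\rangle\le c_{J^+}(d)+e_J\qquad(n,n+d\in J,\ |d|<h).$$
In particular, $c_{J^+}(d)-c_{J^-}(d)+2e_J\ge0$ for $|d|<h$.

Expand $\|\mu(y)-\nu(y)\|^2$. Use the upper estimate in the two square terms and the lower estimate in the cross term. Since $\sum_n\mu(n)\nu(n+d)\le1/h$, we get
$$\|\mu(y)-\nu(y)\|^2\le\int_0^1|\hat\mu-\hat\nu|^2f_{J^+}\,dt+\frac2h\sum_{|d|<h}\big(c_{J^+}(d)-c_{J^-}(d)+2e_J\big).$$
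Now average over the pairs and over $J$. The integrals contribute at most $K_0^2\varepsilon$. The terms $e_J$ contribute at most $K(\delta+h/L+hL\bar\rho)$. The differences $c_{J^+}-c_{J^-}$ telescope and contribute at most $KL/P$, as do the first and last intervals. □

## 3. Main results

We begin with the lower bound.

**Theorem 3.1.** *Assume (1.2). Let $H$ be infinite-dimensional, $2/3<\theta\le1$, $\ell\ge\theta/2$ and $\kappa=(2-\theta)/4$. Suppose that $\{\lambda_n\}\subset(0,b]$ satisfies*
$$\liminf_{n\to\infty}n^{-\kappa}\,\#\{i\le n:\lambda_i\ne bi^{-\ell}\}<\infty .$$
*Then there is a problem with $C=H$ and $A=0$ such that, for every starting point, the sequence (1.1) fails to converge to the minimum norm solution, even weakly.*

*Proof.* Let $\Sigma=\{n:\lambda_n\ne\tau_n\}$.

**Step 1. Windows.** For arbitrarily large $n$, the set $\Sigma\cap[1,n]$ has at most $Kn^\kappa$ elements. The interval $[n/2,n]$ contains at least $n^{1-\theta}$ disjoint intervals of $\lfloor n^\theta/4\rfloor$ integers. By the pigeonhole principle, there are windows $W_j=[N_j,N_j+P_j)$ with
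$$cN_j^\theta\le P_j\le N_j^\theta,\qquad\#(\Sigma\cap W_j)\le KP_jN_j^{\kappa-1},\qquad N_{j+1}\ge N_j^3 .$$
All constants below are independent of $j$ and remain valid when initial windows are discarded. We may therefore take $N_1$ as large as needed. We omit the index $j$ when only one window is involved.

Put
$$m=c_0N^{1-\kappa},\qquad R=P/m,\qquad\omega=N^{-\theta/2},\qquad s_n=(n-N)/m,$$
where $c_0>0$ is so small that $\#(\Sigma\cap W)\le R/20$. Then $R\asymp N^{(3\theta-2)/4}\to\infty$, and
$$\frac N{m^2}\le K\omega,\qquad\frac1m\le\frac{\sqrt R}m\le KN^{(5\theta-6)/8}\omega\le KN^{-1/8}\omega .\tag{3.1}$$

At least $R/10$ of the intervals $[5i,5i+5)\subset[0,R)$ contain no $s_n$ with $n\in\Sigma$. Fix a nonzero smooth function with values in $[0,1/2]$ and support in $(2,3)$. Let $a=a_j$ be the sum of its translates by $5i$ over these intervals. Then
$$\operatorname{dist}(s_n,\operatorname{supp}a)\ge2\quad(n\in\Sigma\cap W),\qquad\sum_{n\in W}\alpha_na(s_n)\ge c.\tag{3.2}$$

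**Step 2. Curves.** Identify a closed subspace of $H$ with the orthogonal sum
$$\mathbb Re\oplus\mathbb Rf\oplus\bigoplus_{j\ge1}H_j,\qquad H_j=L^2(\mathbb R)\oplus L^2(\mathbb R),$$
where $e,f$ are unit vectors. Fix $\psi\in C_c^\infty(0,1)$ and $\phi(t)=c_1t^2\exp(-t)1_{\{t>0\}}$, both of norm one in $L^2$. Write $\psi_s=\psi(\cdot-s)$, $\phi_s=\phi(\cdot-s)$ and $\tilde a=\sqrt{1-a^2}$. Define
$$u(s)=u_j(s)=a(s)e+\big(\tilde a(s)\psi_s,\ \phi_s\big)\in\mathbb Re\oplus H_j .$$
Then $\|u(s)\|^2=2$. Since $\phi\in W^{2,2}(\mathbb R)$, the curve $u$ is of class $C^2$, with $\|u'\|+\|u''\|\le K$. Its last component gives
$$\|u(s)-u(t)\|\ge c\min\{1,|s-t|\}.$$

That component also lets us prescribe inner products with the curve. Choose a smooth cutoff $\chi$, equal to one on $[0,R]$ and supported in $(-1,R+1)$, with derivative bounds independent of $R$. For a smooth function $\varphi$ on $[-1,R+1]$, put
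$$\mathcal R_j\varphi=\Big(0,\ \frac1{2c_1}\Big(1-\frac d{dt}\Big)^3(\chi\varphi)\Big)\in H_j .$$
Three integrations by parts give
$$\langle\mathcal R_j\varphi,u_j(t)\rangle=\varphi(t)\qquad(0\le t\le R).$$
Clearly $\|\mathcal R_j\varphi\|\le K\|\varphi\|_{W^{3,2}(-1,R+1)}$.

**Step 3. The monotone operator.** Put $\tau(s)=b(N+ms)^{-\ell}$ on $[-1,R+1]$, so that $\tau(s_n)=\tau_n$. Let
$$E(s,t)=(\partial_s+\partial_t)\langle u(s),u(t)\rangle .$$
The operator $\partial_s+\partial_t$ annihilates functions of $s-t$. Hence
$$E(s,t)=a'(s)a(t)+a(s)a'(t)+\big(\tilde a'(s)\tilde a(t)+\tilde a(s)\tilde a'(t)\big)\langle\psi_s,\psi_t\rangle .$$
Thus $E$ is smooth and symmetric, its derivatives of each order are bounded uniformly in $j$, and $E(s,s)=0$. Define
$$\Lambda(s,t)=-\frac{E(s,t)}{\gamma m\,(\tau(s)-\tau(t))},\qquad q(s)=\frac{a'(s)}{\gamma m\,\tau(s)} .\tag{3.3}$$
The function $\Lambda$ extends smoothly to the diagonal and is antisymmetric.

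The function $E(s,t)/(s-t)$ and its derivatives up to order four are $O((1+|s-t|)^{-1})$. Also, $-\tau'\asymp\tau_Nm/N$, and each higher derivative of $\tau$ is $O(\tau_Nm/N)$. Writing the divided difference of $\tau$ as an average of $\tau'$, we see that $(s-t)/(\tau(s)-\tau(t))$ and its derivatives up to order four are $O(N/(m\tau_N))$. Since $(1+|t|)^{-1}$ is square integrable, (3.1) gives
$$\|\mathcal R_j\Lambda(s,\cdot)\|+\|\mathcal R_j\partial_s\Lambda(s,\cdot)\|\le\frac{KN}{m^2\tau_N}\le\frac{K\omega}{\tau_N}.\tag{3.4}$$

Set
$$\xi_j=e-\sum_{i\le j}\mathcal R_ia_i,\qquad\zeta_j=-f+\sum_{i<j}\mathcal R_iq_i,$$
$$g_j(s)=\mathcal R_j\Lambda_j(s,\cdot)-q_j(s)\xi_j+a_j(s)\zeta_j .$$
From now on the parameter of the $j$-th curve lies in $[0,R_j]$. The vector $\xi_j$ is orthogonal to $u_i(t)$ for $i\le j$. Therefore
$$\langle g_j(s),u_j(t)\rangle=\Lambda_j(s,t),\qquad\langle g_j(s),e\rangle=-q_j(s),\qquad\langle g_j(s),f\rangle=-\langle e,u_j(s)\rangle,$$
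and, for $i<j$,
$$\langle g_j(s),u_i(t)\rangle=a_j(s)q_i(t)=-\langle g_i(t),u_j(s)\rangle .$$
It follows that $\langle y,y^*\rangle=0$ for every $(y,y^*)$ in the linear span of $(f,e)$ and all the pairs $(u_j(s),g_j(s))$. This span is therefore monotone. Let $B_0$ be a maximal monotone extension of it. Testing monotonicity against $\pm(f,e)$, we find
$$0\in B_0^{-1}0\subset e^\perp.\tag{3.5}$$

If $n\in\Sigma\cap W$, then (3.2) and the support of $\psi$ give $E(s_n,\cdot)=0$ and $a(s_n)=q(s_n)=0$. Thus
$$g(s_n)=0\qquad(n\in\Sigma\cap W).\tag{3.6}$$

It remains to estimate $g$. The growth of $N_j$ gives $\|\xi_j\|\le K\sqrt{R_j}$. Since $\ell\ge\theta/2$, the ratio $\omega_j/\tau_{N_j}$ is nondecreasing in $j$ and at least $1/b$. So (3.1) gives
$$\|\zeta_j\|\le1+K\sum_{i<j}\frac{\sqrt{R_i}}{m_i\tau_{N_i}}\le1+K\sum_{i<j}N_i^{-1/8}\frac{\omega_i}{\tau_{N_i}}\le\frac{K\omega_j}{\tau_{N_j}} .$$
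Together with (3.1) and (3.4), these bounds yield
$$\|\tau g\|+\|(\tau g)'\|\le K\omega\quad\text{on }[0,R].\tag{3.7}$$

**Step 4. The nonexpansive mapping.** Put
$$w(s)=\frac{u'(s)}{\gamma m}+\tau(s)g(s).$$
By (3.3), we have $\langle w(s),e\rangle=0$ and
$$\langle w(s),u(t)\rangle+\langle w(t),u(s)\rangle=\frac{E(s,t)}{\gamma m}+(\tau(s)-\tau(t))\Lambda(s,t)=0.\tag{3.8}$$
Moreover, $\|w\|+\|w'\|\le K\omega$. Hence, with $\varepsilon_j=K_1\omega_j^2$ and $K_1$ large enough,
$$\|w(s)\|^2\le\varepsilon_j,\qquad\|w(s)-w(t)\|^2\le\varepsilon_j\|u(s)-u(t)\|^2 .$$
Since $\omega_{j+1}\le\omega_j^3$, taking $N_1$ large ensures that $\varepsilon_j<1$ and that $3\sqrt{\varepsilon_j}\le\varepsilon_i/8$ for $i<j$. Define
$$S_00=0,\qquad S_0u_j(s)=(1-\varepsilon_j)\big(u_j(s)+w_j(s)\big).$$

By (3.8), $w(s)\perp u(s)$ and $w(s)-w(t)\perp u(s)-u(t)$. As $(1-\varepsilon_j)^2(1+\varepsilon_j)\le1$, the mapping $S_0$ is nonexpansive on the union of the origin and any one curve.

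Now take $y=u_i(t)$ and $y'=u_j(s)$ with $i<j$. Then $w_i(t)\perp y'$ and $0\le\langle y,y'\rangle\le1/4$. Hence
$$\|S_0y-y'\|^2-\|y-y'\|^2\le(1-\varepsilon_i)(2+\varepsilon_i)-2+\frac{\varepsilon_i}2\le-\frac{\varepsilon_i}2 .$$
Since $\|y-y'\|\le2$, this gives $\|S_0y-y'\|\le\|y-y'\|-\varepsilon_i/8$. On the other hand, $\|S_0y'-y'\|\le3\sqrt{\varepsilon_j}\le\varepsilon_i/8$. So $S_0$ is nonexpansive on its whole domain. Extend it nonexpansively to $H$.

**Step 5. Failure of convergence.** For $N\le n\le N+P$, put $Y_n=u(s_n)+\tau_ng(s_n)$. By (3.6), $Y_n=u(s_n)+\lambda_ng(s_n)$ for every $n\in W$, including those in $\Sigma$. Thus $J^{B_0}_{\lambda_n}Y_n=u(s_n)$. Taylor's formula, (3.1) and (3.7) give
$$\beta Y_n+\gamma S_0J^{B_0}_{\lambda_n}Y_n=Y_n+\frac{u'(s_n)}m+O(\omega^2)=Y_{n+1}+O(\omega^2).\tag{3.9}$$

Let $\Gamma>0$ be a constant to be chosen, and define
$$p=-\Gamma e,\qquad Bx=B_0(x-p),\qquad Sx=p+S_0(x-p).$$
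By (3.5), $p\in\Omega\subset p+e^\perp$. So $p$ is the minimum norm solution.

Suppose that $x_n\rightharpoonup p$. By Lemma 2.1(a), $X_n=x_n-p$ tends to zero in norm. It satisfies
$$X_{n+1}=\beta X_n+\gamma S_0J^{B_0}_{\lambda_n}(X_n-\alpha_nx_n).$$
Compare this with (3.9), using nonexpansiveness and the convexity of $\|\cdot\|^2$. Uniformly for $n\in W_j$, as $j\to\infty$,
$$\begin{aligned}\|X_{n+1}-Y_{n+1}\|^2&\le\|X_n-Y_n\|^2-2\gamma\alpha_n\langle x_n,X_n-Y_n\rangle+\gamma\alpha_n^2\|x_n\|^2+K\omega^2\\&=\|X_n-Y_n\|^2-2\gamma\Gamma\alpha_na(s_n)+(K+o(1))\omega^2 .\end{aligned}$$
Here $K$ is independent of $\Gamma$ and $x_1$, because $\|X_n-Y_n\|^2=2+o(1)$ for $N\le n\le N+P$. Sum over $W_j$ and use (3.2) and $P\omega^2\le1$. This gives
$$0\le-2\gamma c\Gamma+K+o(1),$$
which is false if $\Gamma$ was chosen large enough. □

Next we show how to place the long steps. Let $[t]$ denote the least power of two that is at least $t$. For each large power of two $N$, partition $[N,2N)$ into *blocks* of length $[N/\log N]$.

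**Theorem 3.2.** *Assume (1.2), and fix an integer $k\ge2$. For large powers of two $N$, let $\Delta=\Delta_N$ satisfy*
$$\Delta\ge\log^2N,\qquad\Delta N^{-\theta}\log^5N\to0.\tag{3.10}$$
*There is a set $\Sigma\subset\mathbb N$ with*
$$\#(\Sigma\cap[N,2N))=O(N\Delta^{-1}\log_{k-1}N)$$
*and the following property. Let $\{\sigma_n\}\subset(0,b]$ satisfy*
$$|1-\sigma_{n'}/\sigma_n|\le K\min\{1,\ |n'-n|N^{\theta/2}\Delta^{-2}\}\tag{3.11}$$
*whenever $n,n'$ lie in the same block of $[N,2N)$. Then the sequence given by $\lambda_n=b$ on $\Sigma$ and $\lambda_n=\sigma_n$ elsewhere is admissible in every real Hilbert space.*

*Proof.* **Step 1. Construction of $\Sigma$.** We place no points in finitely many initial dyadic ranges. For large $N$, put $g=\log_kN$ and $Q=\lceil g^{1/4}\rceil$. Define
$$h_0=[\Delta/g],\qquad h_l=\frac{h_0}{[\log_{k-l}N]}\quad(1\le l<k),\qquad h_k=1,\qquad P=[\log^2N]\,h_0 .$$
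For $0\le l<k$, define
$$q_l=h_l/h_{l+1},\qquad M_l=[Q^3\log_{k-l}N],\qquad L_l=M_lh_0 .$$
For large $N$, the numbers $h_l,q_l,M_l,L_l,P$ are integers and powers of two. They satisfy
$$\frac{h_l}{L_l}\to0,\qquad\frac{L_l}P\le\frac{KQ^3}{\log N}\to0,\qquad\frac{h_lL_l}{\Delta^2}\le\frac{KQ^3}g\to0.\tag{3.12}$$
With the convention $\log_0N=N$, we have $q_l\le2\log_{k-l-1}N$. So $M_l>8Q^2\log(51q_lQ)$ for large $N$. For each $l$, Lemma 2.3 provides $M_l$ *patterns*, each a list of $Q$ elements of $\{0,\dots,q_l-1\}$.

Partition $[N,2N)$ into cells of length $h_0$, and number them consecutively. All of these are *selected at level $0$*. Given a cell selected at level $l<k$ inside the $i$-th cell of level $0$, split it into $q_l$ cells of length $h_{l+1}$. At level $l+1$, select those $Q$ of them that are listed by the level-$l$ pattern with index $i$ modulo $M_l$. Repeated cells are counted with multiplicity.

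Let $\Sigma\cap[N,2N)$ consist of the points selected at level $k$. Their number is at most
$$Q^kN/h_0\le Q^kgN/\Delta=O(N\Delta^{-1}\log_{k-1}N).$$

**Step 2. Correlations of the iterates.** Partition each $[N,2N)$ into intervals $I$ of length $P$. By (3.10), for large $N$ each $I$ lies in one block, and
$$\alpha(I)\le K\Delta N^{-\theta}\log^2N,\qquad\#(\Sigma\cap I)\le\log^3N,\qquad\#(\Sigma\cap I)\,\alpha(I)\to0.\tag{3.13}$$
Suppose that $x_n\not\to p$ for some problem and starting point. From now on, $I$ runs through the intervals supplied by Lemma 2.2. Put $y_n=x_n-p$.

We have $\|z_i-U_{\lambda_i}x_i\|\le K\alpha_i$. If $i,i+d\in I\setminus\Sigma$, then (2.1) and (3.11) give
$$\|y_{i+1}-y_{i+d+1}\|\le\|y_i-y_{i+d}\|+K|d|N^{\theta/2}\Delta^{-2}\|r_i\|+K\alpha_N .$$
For the remaining $i$ with $i,i+d\in I$, we use
$$\|y_{i+1}-y_{i+d+1}\|\le\|y_i-y_{i+d}\|+\|r_i\|+\|r_{i+d}\|.$$
For each $d$ there are at most $2\#(\Sigma\cap I)$ such $i$. By the Cauchy–Schwarz inequality and (2.4), their error terms sum to at most $K(\#(\Sigma\cap I)\alpha(I))^{1/2}$. By (3.13), this tends to zero uniformly in $d$.

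Sum these inequalities from $n$ to $n'-1$. Then use boundedness, the identity
$$2\langle y_n,y_{n+d}\rangle=V_n+V_{n+d}-\|y_n-y_{n+d}\|^2,$$
and the second estimate in (2.4). We obtain (2.5) with $\delta\to0$ and $\rho_i=KN^{\theta/2}\Delta^{-2}\|r_i\|$. The first estimate in (2.4) gives
$$\bar\rho\le KN^{\theta/2}\Delta^{-2}\big(\alpha(I)/P\big)^{1/2}\le K\Delta^{-2}.\tag{3.14}$$

**Step 3. Sampling.** Let $\pi_l$ be the average of the uniform measures on the cells in $I$ selected at level $l$. Thus $\pi_0$ is uniform on $I$, and $\pi_k$ is supported in $\Sigma\cap I$.

Fix $l<k$. To each cell selected at level $l$, associate its uniform measure $\nu$ and the average $\mu$ of the uniform measures on its $Q$ selected subcells. Then $\pi_{l+1}-\pi_l$ is the average of the differences $\mu-\nu$.

Partition $I$ into intervals of length $L_l$. In each of them, all $M_l$ patterns occur equally often. Also, $\hat\mu(t)-\hat\nu(t)$ equals the corresponding difference in Lemma 2.3, evaluated at $h_{l+1}t$, times a factor of modulus at most one. So Lemma 2.4 applies with $h=h_l$, $L=L_l$ and $\varepsilon=3/Q$. By (3.12), (3.14) and convexity,
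$$\|\pi_{l+1}(y)-\pi_l(y)\|\to0 .$$

Since $k$ is fixed, $\|\pi_k(y)-\pi_0(y)\|\to0$. By the last estimate in (2.4), every sufficiently late $I$ therefore contains an index $n\in\Sigma$ with
$$\langle p,p-x_n\rangle\ge\eta/2 .$$
Along these indices $D_n\to0$ and $\lambda_n=b$, so $v_n\to0$. Lemma 2.1(b) yields $z\in\Omega$ with $\langle p,p-z\rangle\ge\eta/2$. This contradicts $p=P_\Omega(0)$. □

For comparison, and to treat $\theta\le2/3$, we record the elementary finite-dimensional criterion.

**Proposition 3.3.** *Assume (1.2). If $\dim H\ge2$, every admissible sequence satisfies*
$$\lim_{n\to\infty}\ \sum_{n\le i<n+\varepsilon n^\theta}\lambda_i^2=\infty\qquad\text{for every }\varepsilon>0.\tag{3.15}$$
*If $\dim H<\infty$, every sequence in $(0,b]$ satisfying (3.15) is admissible.*

*Proof.* Take orthonormal vectors $e,f$. Let $C=H$, $A=0$, $S=P_{\mathbb Re}$ and $Bx=\langle x-e,e\rangle f-\langle x,f\rangle e$. Then $\Omega=\{e\}$. Starting from zero, we have $x_n=(1-t_n)e$, where
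$$t_{n+1}-t_n=\gamma\,\frac{\alpha_n(1-t_n)-\lambda_n^2t_n}{1+\lambda_n^2}.$$
If $t_n\to0$, summation over the window in (3.15) gives $c_\varepsilon\le o(1)(1+\sum\lambda_i^2)$ with $c_\varepsilon>0$. This proves necessity.

Conversely, fix $\varepsilon<1/2$. By (2.3), the sums $\sum D_i$ over these windows are bounded. Hence so are the sums $\sum\lambda_i^2(D_i+\|v_i\|^2)$. By (3.15), each window contains an index $i$ with $D_i+\|v_i\|^2=o(1)$. In finite dimensions, Lemma 2.1(b) gives $\operatorname{dist}(x_i,\Omega)=o(1)$ at these indices.

Every large $n$ is preceded by such an $i$ with $\alpha([i,n))\le K\varepsilon$. Applying (2.2) with $z=P_\Omega x_i$ gives $\limsup\operatorname{dist}(x_n,\Omega)\le K\varepsilon$. Let $\varepsilon\to0$ and apply Lemma 2.1(a). □

**Corollary 3.4.** *Assume (1.2). Let $H$ be infinite-dimensional and $\ell\ge\theta/2$.*

(i) *If $2/3<\theta\le1$, every admissible sequence has $\mathcal N(n)/n^{(2-\theta)/4}\to\infty$. For each $k\ge1$ there is an admissible sequence with $\lambda_n\in\{\tau_n,b\}$ and $\mathcal N(n)=O(n^{(2-\theta)/4}\log_kn)$.*

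(ii) *If $0<\theta\le2/3$, every admissible sequence has $\mathcal N(n)/n^{1-\theta}\to\infty$. There is an admissible sequence with $\lambda_n\in\{\tau_n,b\}$ and $\mathcal N(n)=O(n^{1-\theta}\log^8n)$.*

*The sequences constructed are admissible in every real Hilbert space.*

*Proof.* The lower bound in (i) is Theorem 3.1. For (ii), the sums of $\tau_i^2$ over $[n,n+n^\theta)$ are bounded. By (3.15), the number of changed terms in these windows tends to infinity. The interval $[n/2,n]$ contains at least $cn^{1-\theta}$ disjoint windows of this form, which gives the lower bound.

On $[N,2N)$ we have $|1-\tau_{n'}/\tau_n|\le K|n'-n|/N$. So $\sigma_n=\tau_n$ satisfies (3.11) whenever $\Delta\le N^{(2+\theta)/4}$. For (i), apply Theorem 3.2 with $\Delta=N^{(2+\theta)/4}$ and with $k+1$ in place of $k$. For (ii), apply it with $\Delta=N^\theta/\log^6N$ and $k=2$. Condition (3.10) holds in both cases. Summing over dyadic ranges gives the stated bounds. □

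**Corollary 3.5.** *Assume (1.2) with $2/3<\theta\le1$. There are sequences with*
$$0<\lambda_n\le\lambda_n'\le b,\qquad\lambda_n'/\lambda_n\to1,$$
*such that $\{\lambda_n\}$ is admissible in every real Hilbert space, while $\{\lambda_n'\}$ is admissible in no infinite-dimensional one.*

*Proof.* Fix $\ell\ge\theta/2$. Let $\sigma_n$ be the minimum of $\tau_i$ on the block containing $n$, with $\sigma_n=\tau_n$ for the finitely many initial indices. Then $\sigma_n\le\tau_n$ and $\sigma_n/\tau_n\to1$. The left side of (3.11) is zero.

Apply Theorem 3.2 with $\Delta=N^\theta/\log^6N$ and $k=2$. It gives an admissible sequence $\{\lambda_n\}$ whose set $\Sigma$ has $O(n^{1-\theta}\log^8n)$ points up to $n$. Put $\lambda_n'=b$ on $\Sigma$ and $\lambda_n'=\tau_n$ elsewhere. Since $1-\theta<(2-\theta)/4$, Theorem 3.1 applies to $\{\lambda_n'\}$. □

**Remark 3.6.** If $0\le\ell<\theta/2$, no long steps are needed. Indeed, if convergence failed for $\lambda_n=\tau_n$, Lemma 2.2 with one-point intervals would give a subsequence with $D_n=O(\alpha_n)$ and $\langle p,p-x_n\rangle\ge\eta$. Along it, $v_n=O(\sqrt{\alpha_n}/\tau_n)\to0$, contradicting Lemma 2.1(b). This is the scale found in [15].

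For $\theta=1$, Proposition 3.3 shows that long steps at the indices $\lfloor\exp\sqrt i\rfloor$ suffice in finite dimensions. There are $O(\log^2n)$ of these up to $n$.

We have not decided whether the iterated logarithm in Corollary 3.4(i) can be replaced by an arbitrary function tending to infinity. The power of the logarithm in (ii) has not been optimized.

## 4. Applications

The convergence statements carry over to equilibrium problems. Let $G:C\times C\to\mathbb R$ satisfy the following conditions for all $x,y,z\in C$:

- (E1) $G(x,x)=0$;
- (E2) $G(x,y)+G(y,x)\le0$;
- (E3) $\limsup_{t\downarrow0}G(x+t(z-x),y)\le G(x,y)$;
- (E4) $G(x,\cdot)$ is convex and lower semicontinuous.

Put $EP(G)=\{x\in C:G(x,y)\ge0\text{ for all }y\in C\}$.

**Lemma 4.1** ([12]; see also [14, Lemmas 4.1–4.3]). *For $r>0$ and $x\in H$, exactly one point $z=T_rx\in C$ satisfies $G(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. There is a maximal monotone operator $A_G$ with domain in $C$ such that $A_G^{-1}0=EP(G)$ and $T_r=(I+rA_G)^{-1}$ for all $r>0$.*

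**Theorem 4.2.** *Let $\beta\in(0,1)$, $b>0$, $\ell\ge1/2$ and $k\ge1$. There is a set $\Sigma\subset\mathbb N$, with $O(n^{1/4}\log_kn)$ points up to $n$, for which the following holds. Put $\lambda_n=b$ on $\Sigma$ and $\lambda_n=bn^{-\ell}$ elsewhere. Let $C$ be a closed convex subset of any real Hilbert space, let $G$ satisfy (E1)–(E4), and let $S:C\to C$ be nonexpansive with $F(S)\cap EP(G)\ne\emptyset$. Then, for every $x_1\in C$, the sequence*
$$x_{n+1}=\beta x_n+(1-\beta)ST_{\lambda_n}\Big(\frac n{n+1}x_n\Big)$$
*converges strongly to the minimum norm element of $F(S)\cap EP(G)$.*

*Proof.* Use the sequence of Corollary 3.4(i) with $\theta=1$ and any $\alpha>b/2$, and take $A=0$ and $B=A_G$. □

**Remark 4.3.** In [14, Theorem 4.6], every resolvent parameter is bounded below by a fixed positive constant. For the weights above, Theorem 4.2 needs this at only $O(n^{1/4}\log_kn)$ of the first $n$ indices. Our lower bound concerns general maximal monotone operators, and we do not claim it for the subclass $A_G$.

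## References

[1] N. Alon and Y. Roichman, *Random Cayley graphs and expanders*, Random Structures Algorithms **5** (1994), 271–284.

[2] J.-B. Baillon, *Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert*, C. R. Acad. Sci. Paris Sér. A **280** (1975), 1511–1514.

[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[4] R. I. Boţ, E. R. Csetnek and D. Meier, *Inducing strong convergence into the asymptotic behaviour of proximal splitting algorithms in Hilbert spaces*, Optim. Methods Softw. **34** (2019), 489–514.

[5] H. Brézis and F. E. Browder, *Nonlinear ergodic theorems*, Bull. Amer. Math. Soc. **82** (1976), 959–961.

[6] H. Brézis and P.-L. Lions, *Produits infinis de résolvantes*, Israel J. Math. **29** (1978), 329–345.

[7] H. Cheval, *Rates of asymptotic regularity of the Tikhonov–Mann iteration for families of mappings*, arXiv:2304.11366, 2023.

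[8] R. Cominetti, J. Peypouquet and S. Sorin, *Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization*, J. Differential Equations **245** (2008), 3753–3763.

[9] A. Genel and J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math. **22** (1975), 81–86.

[10] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. **58** (1963), 13–30.

[11] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal. **16** (2008), 899–912.

[12] S. Takahashi, W. Takahashi and M. Toyoda, *Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces*, J. Optim. Theory Appl. **147** (2010), 27–41.

[13] H. K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. (2) **66** (2002), 240–256.

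[14] Y. Yao, Y.-C. Liou and J.-C. Yao, *Finding the minimum norm common element of maximal monotone operators and nonexpansive mappings without involving projection*, J. Nonlinear Convex Anal. **16** (2015), 835–854.

[15] *Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations*, preprint, arXiv:2612.09454, 2026.
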